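# WHEN DOES STALE MEMORY HELP AGENTS SETTLE? REVISION GAMES WITHOUT A POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Workers who share a memory rewrite their own slots when a reported gain exceeds a margin $\delta$. In exact potential games, stale reads raise the margin that guarantees termination. We drop the potential and show that enough staleness *lowers* the margin needed to settle almost surely. Let $n$ workers update one at a time, each seeing its own slot fresh. One opponent's action changes a cost by at most $L$, and reports follow fixed laws with error at most $\beta$. A random scheduler gives every worker, candidate and read of age at most $q$ a probability bounded away from zero.

With two actions per worker and slots read separately, we determine the threshold at every age. For $q\le n-1$, all such games settle if and only if $\delta\ge\beta+L(n-1)$. For $q\ge n$, the threshold is $\beta+L\rho$, where $L\rho=O(L\sqrt{n\log n})$ is the accuracy at which pure approximate equilibria are guaranteed to exist at all. With $k$ actions the linear threshold persists for $q<n(k-1)$, while $3\beta+2L\rho$ suffices for $q\ge nk-1$. If every read must be one coherent snapshot, the decline is gradual: for fixed $k$ the threshold is $\beta+\Theta(L(\rho+\min\{n,n^2/q\}))$. The settling paths have polynomial length, but a random scheduler may take far longer to find one. We give efficient schedulers in two restricted regimes.

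## 1 INTRODUCTION

Teams of language-model agents often work by revising a common record, and an agent may act on a version that others have already replaced (Huang et al., 2026; Guo et al., 2025). A simple safeguard is to accept a revision only if its reported gain exceeds a margin $\delta$. The margin also limits what the final state certifies, so it should be as small as possible. How small can it be if the team is still to come to rest?

Anonymous (2027) answers this for exact potential games. Suppose scalar reports have comparison error at most $\beta$, one opponent changes a cost by at most $L$, and reads have age at most $q\in\{1,\dots,n-1\}$. Then every run terminates exactly when $\delta\ge\beta+L\min\{2q,n-1\}$. That paper stresses that the potential is a hypothesis, not an established property of agent teams. Without it, the paper's guarantee in these parameters requires $\delta\ge\beta+L(n-1)$, a margin so large that no worker can ever return to an earlier action.

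We ask what can be guaranteed without a potential. Termination of every run does require the linear margin, so we study almost-sure settling under random scheduling and retrieval. We assume that the law of a report depends only on the comparison shown to the worker.

Randomness alone does not help. Below the linear margin, a team with fresh reads can be locked into a cycle in which only one worker can move at each step. Old versions can break the lock, because a worker who sees the reason for an earlier move can repeat it out of turn. For two actions and separately read slots, this begins at exactly $q=n$. The threshold then falls in one step to the least value that any scheduler could achieve, the margin below which some games have no rest point.

We prove the following, where $\rho\le\sqrt{8n\ln(2kn)}$ is the static constant of Definition 3.1.

- **An exact critical age.** For two actions and coordinatewise reads, the threshold is $\beta+L(n-1)$ when $q<n$ and $\beta+L\rho$ when $q\ge n$ (Theorem 4.1).
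- **About one round of memory per action.** For $k$ actions and coordinatewise reads, ages below $n(k-1)$ do not lower the threshold. At age $nk-1$ and margin $3\beta+2L\rho$, every game can be brought to rest in $nk$ writes (Theorems 4.3 and 5.1).
- **An inverse law for snapshots.** For fixed $k$, coherent reads need a margin of order $L(\rho+\min\{n,n^2/q\})$ above $\beta$, with matching upper and lower bounds (Corollary 6.3).
- **Two efficient schedulers.** For two actions, deterministic reports and age of order $n^3$, a scheduler that does not know the game nearly halves the linear term in $O(n^3)$ expected rounds. For known pairwise zero-sum games with exact reports and coordinatewise age $nk-1$, margin $O(L\sqrt{n\log(nk)})$ is attainable in expected polynomial time (Section 7).

**Related work.** The acceptance rule, the coordinatewise read model and the no-return argument come from Anonymous (2027). Margins against noisy reports appear earlier in Kearns et al. (2015). Fischer & Vöcking (2005) and Nisan et al. (2008) study delay as an obstacle to convergence.

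Games of bounded influence are the Lipschitz games of Azrieli & Shmaya (2013), whose existence theorems we use. Goldberg & Katzman (2021) observe that these games, unlike potential games, have no evident natural procedure for reaching their pure approximate equilibria. They also prove a query lower bound. Babichenko (2013) obtains convergence in the anonymous two-action case.

The qualitative idea that sampling a long history leads play into a closed product set is established. See Young (1993), Hurkens (1995), Josephson (2008) and Saran & Serrano (2012). Our upper bounds build on it. Our contribution is to determine how much memory is needed, what margin it buys, and how both depend on read consistency. Uncoupled rules with random experimentation can also find pure equilibria (Hart & Mas-Colell, 2006), whereas our workers write only on a reported gain above the margin. With fresh reads, having a pure equilibrium in every subgame ensures an improvement path to equilibrium for two players, but not for three (Yamamori & Takahashi, 2002; Fabrikant et al., 2013).

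**Language-model agents.** Chen et al. (2026) analyze worker coordination through an approximate potential. Model judgments can be nontransitive (Xu et al., 2025), so our upper bounds for noisy reports do not require a scalar score. All our results concern the mathematical model. We measure no deployed system.

## 2 MODEL

A game $G$ has players $1,\dots,n$ with $n\ge2$, finite action sets $S_i$ with $|S_i|\ge2$, and real costs $c_i$. Put $D=\sum_i(|S_i|-1)$. A *view* for player $i$ is a profile $x\in S_{-i}$ of its opponents. The gain of the move $a\to b$ at $x$ is
$$\Delta_i(a,b;x)=c_i(a,x)-c_i(b,x).$$
A profile $s$ is an *$\varepsilon$-equilibrium* if $\Delta_i(s_i,b;s_{-i})\le\varepsilon$ for all $i,b$. Equilibria are pure unless stated otherwise.

Write $d$ for Hamming distance. The game has *influence at most* $L>0$ if $|c_i(a,x)-c_i(a,y)|\le L\,d(x,y)$ for all $i,a,x,y$. One opponent then changes a gain by at most $2L$.

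**Definition 2.1** (Report field)**.** Fix $\beta\ge0$ and $\delta>0$. A report field assigns to each $(i,a,b,x)$ with $a\ne b$ a probability law supported within $\beta$ of $\Delta_i(a,b;x)$. Each comparison draws afresh from its law. The field is *scalar* if reports are differences of fixed scores $\hat c_i$ with $|\hat c_i-c_i|\le\beta/2$.

A move is *enabled* at $x$ if its report exceeds $\delta$ with positive probability. A profile $s$ is a *rest point* if no player $i$ has a move from $s_i$ enabled at $s_{-i}$.

For every move,
$$\Delta>\delta+\beta\ \Longrightarrow\ \text{enabled}\ \Longrightarrow\ \Delta>\delta-\beta.\tag{1}$$
In particular, every rest point is a $(\delta+\beta)$-equilibrium.

**Definition 2.2** (Rounds and reads)**.** Let $s^t$ be the profile at the start of round $t$, with $s^t=s^0$ for $t<0$. In round $t$ a scheduler selects a player $i$, a candidate $b\ne s_i^t$ and a legal view $x$. Player $i$ writes $b$ if its report for $s_i^t\to b$ at $x$ exceeds $\delta$. Otherwise the round is null. There are two read models of age $q$.

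- With *coordinatewise reads*, $x$ is legal if $x_j\in\{s_j^{t-q},\dots,s_j^t\}$ for every $j\ne i$.
- With *snapshot reads*, $x$ is legal if $x=s^u_{-i}$ for some $u\in[t-q,t]$.

The view $s^t_{-i}$ is *fresh*. Every legal snapshot is also a legal coordinatewise view.

**Definition 2.3** (Settling and plans)**.** A scheduler is *diffuse* if, for some $p>0$, every legal triple $(i,b,x)$ has probability at least $p$ after every history. The system *settles* if, from every initial profile and under every diffuse scheduler, it almost surely makes finitely many moves.

A *plan* from $s$ is a finite sequence of enabled moves, one per round and each at a legal view, that starts at $s^0=s$ and ends at a rest point.

Choosing the player, the candidate and the read ages uniformly gives a diffuse scheduler.

**Lemma 2.4** (Settling is reachability)**.** *The system settles if and only if there is a plan from every profile. In that case its final profile is almost surely a rest point. From a profile with no plan, every diffuse scheduler almost surely makes infinitely many moves.*

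*Proof.* A plan reads only profiles that occur from its start onward, so it is legal after any history. Follow it by $q$ rounds with fresh views. These rounds are null, and afterward every legal view is fresh, so no further move occurs. If every profile has a plan, finiteness gives $T$ and $p'>0$ such that this event occurs within the next $T$ rounds with conditional probability at least $p'$. It therefore occurs almost surely.

Away from rest points, the probability of a move in each round is bounded below. So a run with finitely many moves almost surely ends at a rest point. Deleting its null rounds cannot increase any read age, and leaves a plan. This proves the remaining claims. □

A plan can also be executed deliberately by an orchestrator that controls only whose turn it is and which past versions are shown.

## 3 GAMES WITHOUT A POTENTIAL

In place of a potential we use a static quantity defined for every game.

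**Definition 3.1** (Hereditary regret)**.** The *least regret* of a game is the least $\varepsilon\ge0$ for which it has an $\varepsilon$-equilibrium. Restrict the players of $G$ to nonempty sets $B_i\subseteq S_i$ and add tolls, giving costs $c_i(s)+\pi_i(s_i)$. Let $h(G)$ be the supremum of the least regret over all such restrictions and tolls. Let $\rho(n,k)$ be the supremum of the least regret over all $n$-player games with $k$ actions each and influence at most one.

**Proposition 3.2** (Static bounds)**.** *If $G$ has at most $k$ actions per player and influence at most $L$, then $h(G)\le L\rho(n,k)$. Moreover*
$$1\le\rho(n,k)\le\sqrt{8n\ln(2kn)},$$
*and $\rho(n,k)\ge\sqrt{n-1}/180$ for all large $n$.*

*Proof.* Restrictions and tolls do not increase influence. Duplicating actions brings each action set to size $k$ without changing influence or least regret. Scaling by $L$ gives the first claim. Matching pennies, padded with duplicate actions and indifferent players, gives $\rho\ge1$.

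The other bounds are due to Azrieli & Shmaya (2013). Their Theorem 2.5 gives an $\varepsilon$-equilibrium whenever the influence is at most $\varepsilon/\sqrt{8n\ln(2kn)}$. Their Theorem 2.8 gives, for large even $n$, a two-action game of influence at most $60/\sqrt n$ with no $1/3$-equilibrium. For odd $n$, add an indifferent player. □

**Two examples.** An exact potential game has $h(G)=0$, because restrictions and tolls preserve exact potentiality. Next consider a workboard on which each worker claims one of $k$ tags. Let its cost be any worker-specific function of its own tag and the tag loads, with influence at most $L$. There is generally no potential, but the game is anonymous, so it has a $2kL$-equilibrium (Azrieli & Shmaya, 2013, Theorem 6.1). Tolls preserve anonymity, and prohibitive tolls implement restrictions. Hence $h(G)\le2kL$, whatever the team size.

We also need the no-return argument of Anonymous (2027, Theorem H.5) in the following form.

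**Lemma 3.3** (No return)**.** *Let the influence be at most $L$ and let $\delta\ge\beta+Lr$. A player cannot return to an action through enabled moves whose views are pairwise within distance $r$. In particular, if $\delta\ge\beta+L(n-1)$, every sequence of enabled moves has length at most $D$.*

*Proof.* Suppose player $i$ moves along $a_0\to\dots\to a_m=a_0$ at views $x^0,\dots,x^{m-1}$. With indices modulo $m$, (1) gives
$$m(\delta-\beta)<\sum_l\big[c_i(a_l,x^l)-c_i(a_{l+1},x^l)\big]=\sum_l\big[c_i(a_l,x^l)-c_i(a_l,x^{l-1})\big]\le mLr,$$
a contradiction. □

## 4 THE CRITICAL AGE FOR TWO ACTIONS

**Theorem 4.1** (Exact threshold at every age)**.** *Fix $n\ge2$, $L>0$, $\beta\ge0$ and coordinatewise reads of age $q$. Every two-action game of influence at most $L$ settles, for every report field, if and only if*
$$\delta\ \ge\ \begin{cases}\beta+L(n-1),&0\le q\le n-1,\\[2pt] \beta+L\rho(n,2),&q\ge n.\end{cases}$$
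*The thresholds are the same if only scalar fields are allowed.*

The main step is a statement about individual games.

**Theorem 4.2** (Age $n$ suffices)**.** *Let $G$ have two actions per player, let $\delta\ge\beta+h(G)$, and let reads be coordinatewise with $q\ge n$. For every report field, every profile has a plan of at most $4n(n+1)$ moves.*

The difficulty is that each write can push an old version out of memory. The plan therefore keeps all relevant players moving, and steers by changing their relative phases.

*Proof.* For a set $A$ of players and the current profile $s$, define the face
$$F=\{y: y_j=s_j\text{ for all }j\notin A\}.$$
Call $F$ *closed* if no player $i\notin A$ has its move from $s_i$ enabled at $y_{-i}$ for any $y\in F$.

A player who moved in one of the previous $n$ rounds can be read at either action. This gives a legality rule.

> (R) If every member of $A\setminus\{i\}$ moved in one of the previous $n$ rounds, then $y_{-i}$ is a legal view for $i$ for every $y\in F$.

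*Step 1: grow a closed face.* Start with $A=\varnothing$. While $F$ is not closed, choose $i\notin A$ and $y\in F$ that violate closedness. Move $i$ at the view $y_{-i}$ and add $i$ to $A$. The earlier members moved in the previous $|A|\le n-1$ rounds, so (R) applies.

After at most $n$ moves, $F$ is closed. Order $A$ by the times of these moves. A *pass* goes once through $A$ in this order, and we count Step 1 as the first pass.

*Step 2: remove players who cannot move both ways.* Make further passes. At the turn of $i\in A$, check whether its move from its current action is enabled at $y_{-i}$ for some $y\in F$. If so, make that move. If not, delete $i$ from $A$ without using a round.

A deletion preserves closedness, since the new face lies in the old one and $i$ has no enabled move on it. At most $n-1$ other moves separate consecutive turns of a member, so (R) applies throughout.

Stop after two consecutive passes with no deletion. This takes at most $2(n+1)$ passes. The face $F$ was constant during the last two, and every member moved twice. So each member now has both of its moves enabled at views from $F$.

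*Step 3: steer.* The game restricted to $F$ has an $h(G)$-equilibrium $z$. At $z$, members of $A$ have gain at most $h(G)\le\delta-\beta$, so by (1) they have no enabled move. The other players have none because $F$ is closed. Thus $z$ is a rest point.

For each $u\in A$ whose current action differs from $z_u$, make one pass in which $u$ moves twice in succession, and then one ordinary pass. Over these two passes $u$ moves three times and every other member moves twice. The net effect is to change $u$ alone.

No two consecutive passes both contain an extra move. Hence any move of a member is followed by at most $|A|\le n$ other moves before that member moves again or the plan ends. Rule (R) therefore applies in every round, and Step 2 supplies an enabling view for each move. The plan ends at $z$ after at most $n+2n(n+1)+n(2n+1)=4n(n+1)$ moves. □

The proof uses no tolls. Suppose every subgame of a two-action game has a pure Nash equilibrium, reports are exact, and $\delta$ is below the smallest positive gain. Then coordinatewise reads of age $n$ settle at an exact equilibrium. With fresh reads this fails already for three players (Fabrikant et al., 2013, Theorem 4.1).

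**Theorem 4.3** (Two obstructions)**.** *Fix $n,k\ge2$, $L>0$ and $\beta\ge0$. In each case below there are a game with $k$ actions per player and influence at most $L$, and a scalar field, with the stated property.*

1. *If $0<\delta<\beta+L(n-1)$, some profile has no plan at any age $q<n(k-1)$, in either read model.*
2. *If $0<\delta<\beta+L\rho(n,k)$, there is no rest point.*

The proof is in Appendix B. In both cases no scheduler at all can reach a rest point from the given start.

*Proof of Theorem 4.1.* Apply Lemma 2.4. For $q<n$, Lemma 3.3 gives sufficiency and Theorem 4.3(1) gives necessity. For $q\ge n$, Theorem 4.2 and Proposition 3.2 give sufficiency, and Theorem 4.3(2) gives necessity. □

## 5 LARGER ACTION SETS

With more actions, a player may have to pass through several old actions to reach a new one, and each step uses memory. We avoid these detours by placing a toll on leaving the current action. The toll appears only in the proof, and workers never pay it.

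**Theorem 5.1** (One round per action)**.** *Let $G$ be any finite game, let $\delta\ge3\beta+2h(G)$, and let reads be coordinatewise with $q\ge\sum_i|S_i|-1$. For every report field, every profile has a plan of at most $\sum_i|S_i|$ moves.*

*Proof.* Write $h=h(G)$. Let $B_i$ be the set of actions that player $i$ has held since the plan began, and put $B_{-i}=\prod_{j\ne i}B_j$. The plan will use at most $D+n\le q+1$ rounds, so all views in $B_{-i}$ remain legal throughout.

While some player $i$ has a move from its current action to an action outside $B_i$ that is enabled at a view in $B_{-i}$, make that move. Each such move enlarges one $B_i$, so this stops after at most $D$ moves, at a profile $s$. Define
$$R_i=\{s_i\}\cup\{b: s_i\to b\text{ is enabled at some view in }B_{-i}\}.$$
The stopping condition says that $R_i\subseteq B_i$.

Restrict the game to $\prod_iR_i$, and charge player $i$ the toll $\kappa=h+2\beta$ on every action other than $s_i$. Let $z$ be an $h$-equilibrium of this game. We claim that $z$ is a rest point of the original system.

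Suppose instead that $z_i\to b$ is enabled at $z_{-i}$. By (1),
$$\Delta_i(z_i,b;z_{-i})>\delta-\beta\ge h+\kappa.$$
Moves from $z_i$ within $R_i$ have gain at most $h+\kappa$, so $b\notin R_i$. Since $z_{-i}\in B_{-i}$, this contradicts the definition of $R_i$ when $z_i=s_i$.

If $z_i\ne s_i$, the equilibrium condition gives $c_i(z_i,z_{-i})+\kappa\le c_i(s_i,z_{-i})+h$. Therefore
$$\Delta_i(s_i,b;z_{-i})\ge\Delta_i(z_i,b;z_{-i})+2\beta>\delta+\beta.$$
By (1), $s_i\to b$ is enabled at $z_{-i}$. So $b\in R_i$, again a contradiction.

Finally, move each player with $z_i\ne s_i$ directly to $z_i$, using a view that witnesses $z_i\in R_i$. This takes at most $n$ more moves. □

For $k$ actions, the threshold is thus exactly $\beta+L(n-1)$ through age $n(k-1)-1$. From age $nk-1$ onward it lies between $\beta+L\rho(n,k)$ and $3\beta+2L\rho(n,k)$. At these ages, margin $3\beta+4kL$ suffices for the workboard of Section 3.

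## 6 SNAPSHOT READS

A coordinatewise read can combine versions that never coexisted. With snapshots, the team must first occupy a profile before it can serve as a view. This can cost order $n$ writes for each view.

**Theorem 6.1** (Snapshots: upper bound)**.** *Let $G$ have influence at most $L$, and use snapshot reads of age $q\ge1$. The system settles for every report field if*
$$\delta\ge\beta+h(G)+2L\big(\lceil6D^2/q\rceil-1\big).$$
*In particular, $\delta\ge\beta+h(G)+12LD^2/q$ suffices, and $\delta\ge\beta+h(G)$ suffices once $q\ge6D^2$.*

*Proof.* Put $r=\lceil6D^2/q\rceil$. If $r>n$, Lemma 3.3 applies. So assume $r\le n\le D$. We build a plan of at most $q$ moves, so that every snapshot since its start remains legal.

Let $\Gamma_i$ be the directed graph of the actions held and moves made by player $i$ during the plan. Let $C_i$ be the strong component of $\Gamma_i$ containing its current action. Each edge will first be traversed at a fresh view, so it can later be repeated by showing that snapshot again. The plan repeats the following phase.

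1. Choose an $h(G)$-equilibrium $z$ of the game restricted to $\prod_iC_i$. Walk each player to $z_i$ along edges of $\Gamma_i$. This takes at most $D$ moves and changes no $\Gamma_i$ or $C_i$.
2. Make enabled moves at fresh views until the profile is a rest point or $r$ distinct players have moved in this step. At a rest point, the plan ends.

Every view in step 2 agrees with $z$ outside the first $r-1$ distinct movers. By Lemma 3.3, no player returns to an action during the step, so the step has at most $D$ moves.

Consider the first move of a player $i$ in step 2. Any move from $z_i$ within $C_i$ has gain at most $h(G)+2L(r-1)\le\delta-\beta$, and is not enabled. So this move leaves $C_i$. Call a move that leaves the mover's current strong component an *exit*. Every phase except possibly the last contains at least $r$ exits.

We count exits as in path-based searches for strong components (Gabow, 2000). Let $\Gamma_i$ have $v$ vertices and $w$ strong components. Since $\Gamma_i$ is traced by a walk, every vertex can reach the current action. An exit to a new action therefore raises both $v$ and $w$ by one. An exit to an old action keeps $v$ fixed and lowers $w$. Other moves change neither.

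Thus $2v-w$ starts at $1$, rises at every exit, and never exceeds $2|S_i|-1$. There are at most $2D$ exits in total, and hence at most $2D/r+1$ phases. The plan has length at most $2D(2D/r+1)\le6D^2/r\le q$. Lemma 2.4 completes the proof. □

**Theorem 6.2** (Snapshots: lower bound)**.** *Let $k\ge2$, let $r$ be an integer with $1\le r\le n/16$, and let $0<\delta<\beta+Lr$. There are a game with $k$ actions per player and influence at most $L$, a scalar field, and a profile with no plan under snapshot reads of any age $q\le(k-1)n^2/(8r)$.*

In the construction, about half of the players run a slow cycle. After every $r$ slow moves, all the others must rewrite their slots, which pushes the useful snapshots out of memory. The proof is in Appendix B.

Let $\delta_{\rm snap}(q)$ be the supremum of the margins at which some $n$-player, $k$-action game of influence at most $L$, with some report field, fails to settle under snapshot reads of age $q$.

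**Corollary 6.3** (The inverse law)**.** *For $n,k\ge2$ and $q\ge1$, put $M=\min\{n,n^2/q\}$ and $\rho=\rho(n,k)$. Then*
$$\tfrac1{33}L(\rho+M)\ \le\ \delta_{\rm snap}(q)-\beta\ \le\ 12(k-1)^2L(\rho+M).$$

*Proof.* Lemma 3.3 and Theorem 6.1 bound $(\delta_{\rm snap}(q)-\beta)/L$ above by $\min\{n-1,\ \rho+12(k-1)^2n^2/q\}$. Theorems 4.3(2) and 6.2 bound it below by $\max\{\rho,\lfloor M/16\rfloor\}$. Since $\rho\ge1$, this maximum is at least $\max\{\rho,M/32\}\ge(\rho+M)/33$. □

The two read models therefore differ polynomially. With two actions, margin $\beta+O(L\rho)$ requires age $n$ for coordinatewise reads. For snapshots it requires age of order $n^2/\rho$, which is $n^{3/2}$ up to a factor $\sqrt{\log n}$.

## 7 WHAT A SCHEDULER CAN ACHIEVE QUICKLY

The plans above are short, but finding one may require solving an equilibrium problem. In two cases a purpose-built scheduler can beat the short-memory threshold efficiently. The proofs are in Appendix C.

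**Proposition 7.1** (A scheduler that does not know the game)**.** *Consider two-action games of influence at most $L$ with deterministic report fields and snapshot age $q\ge30n^3$. Suppose*
$$\delta\ge\beta+\tfrac12L(n-1)+2L\sqrt{n\ln(3n)}.$$
*One randomized scheduler, which observes only the profiles, reaches a rest point of every such game in at most $60n^3$ expected rounds.*

A game is *pairwise zero-sum* if $c_i(s)=\sum_{j\ne i}c_{ij}(s_i,s_j)$ with $c_{ij}(a,b)=-c_{ji}(b,a)$.

**Proposition 7.2** (Pairwise zero-sum teams)**.** *Consider pairwise zero-sum games with $k$ actions per player, influence at most $L$, and $\beta=0$. If $\delta\ge L\sqrt{8n\ln(4nk)}$ and reads are coordinatewise with $q\ge nk-1$, a plan of at most $nk$ moves can be computed from rational input data in expected polynomial time. In contrast, if $k=2$, $q<n$ and $\delta<L(n-1)$, some game in this class has a profile with no plan.*

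## 8 SCOPE BOUNDARY AND LIMITATIONS

Almost-sure settling is weaker than termination of every run. The cycle in Theorem 4.3(1) uses only fresh views, so it remains a possible run at every age.

Nor does almost-sure settling imply a short wait. At accuracy $\varepsilon=L\sqrt{8n\ln(4n)}$, finding an $\varepsilon$-equilibrium of a two-action game can require $2^{\Omega(nL/\varepsilon)}$ cost queries (Goldberg & Katzman, 2021, Theorem 3). With exact reports and that margin, no scheduler that learns the game only through comparisons can reach rest in polynomial expected time in all games.

The assumption of fixed report laws cannot be dropped.

**Proposition 8.1** (History-dependent errors)**.** *Let $\beta>0$ and $0<\delta<\beta+L(n-1)$. If errors of size at most $\beta$ may depend on the history, then there are a two-action game of influence at most $L$, an error rule and an initial profile for which every diffuse scheduler, at every read age, almost surely makes infinitely many moves.*

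The proof is in Appendix B. For $k\ge3$ we do not determine the coordinatewise threshold at ages from $n(k-1)$ to $nk-2$. We also do not determine the best constants in Theorem 5.1 or the dependence on $k$ in Corollary 6.3. Finally, a rest point is stable only up to $\delta+\beta$ and need not have good welfare.

## 9 CONCLUSION

Without a potential, the margin needed for almost-sure settling depends on how much of the past workers can see. With two actions and coordinatewise reads, it is exactly $\beta+L(n-1)$ through age $n-1$. From age $n$ onward it equals the margin that guarantees a rest point exists. With snapshots and a fixed number of actions, the excess over $\beta$ decays like $Ln^2/q$ until it reaches the same order. Stale reads raise the worst-case margin in potential games, but in general games they can be what makes rest reachable.

## REPRODUCIBILITY STATEMENT

All results are mathematical and use no experiments or computer calculations. Appendix A locates each proof and lists the outside results it uses.

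## A PROOF MAP

| Result | Setting | Proof | Outside results used |
|---|---|---|---|
| Proposition 3.2 | Static bounds on $\rho$ | Section 3 | Azrieli & Shmaya (2013) |
| Theorems 4.1, 4.2 | Two actions, coordinatewise reads | Section 4 | None |
| Theorem 5.1 | Any finite game, coordinatewise reads | Section 5 | None |
| Theorem 6.1, Corollary 6.3 | Bounded influence, snapshots | Section 6 | None |
| Theorems 4.3, 6.2; Proposition 8.1 | Lower bounds | Appendix B | None |
| Propositions 7.1, 7.2 | Efficient schedulers | Appendix C | McDiarmid (1989); Daskalakis & Papadimitriou (2009) |

## B LOWER-BOUND CONSTRUCTIONS

### B.1 Realizing prescribed moves

An *instruction* for player $i$ is a triple $(W,P,b)$ with $\varnothing\ne W\subseteq S_{-i}$, $P\subseteq S_i$ and $b\in S_i\setminus P$. It prescribes the moves $a\to b$, for $a\in P$, at the views in $W$.

**Lemma B.1** (Realization)**.** *Let $r\ge1$ and $0<\delta<\beta+Lr$. Suppose any two instructions of the same player have view sets at distance at least $r$. Then some game of influence at most $L$ and some scalar field enable exactly the prescribed moves.*

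*Proof.* For each instruction put $\phi_W(x)=\max\{0,1-2d(x,W)/r\}$. Let $e_W(a)$ equal $1$ on $P$, $-1$ at $b$, and $0$ elsewhere. For $0<\gamma\le Lr$, define
$$c_i(a,x)=\frac\gamma2\sum_W\phi_W(x)\,e_W(a),$$
where the sum runs over the instructions of $i$. At most one $\phi_W$ is positive at any view.

Let $x,y$ be adjacent views. If at most one instruction is positive at either of them, the sum changes by at most $2/r$. If $\phi_W(x)>0$ and $\phi_{W'}(y)>0$ for distinct instructions, then $d(x,W)+d(y,W')\ge r-1$, so $\phi_W(x)+\phi_{W'}(y)\le2/r$. Hence the influence is at most $\gamma/r\le L$.

Prescribed moves have gain $\gamma$. All other moves have gain at most $\lambda\gamma$, where $\lambda=\max\{1/2,1-2/r\}<1$. If $\delta<Lr$, take $\gamma=\min\{Lr,\delta/\lambda\}$ and exact reports. Then $\lambda\gamma\le\delta<\gamma$, as required.

If $\delta\ge Lr$, take $\gamma=Lr$ and $\beta'=\min\{\beta,\delta\}$. Add $\beta'e_W(a)/2$ to the score at views in $W$, and leave other scores exact. Prescribed moves report $\gamma+\beta'>\delta$. Other moves at views in $W$ report at most $(\gamma+\beta')/2\le\delta$. All remaining moves report at most $\gamma\le\delta$. □

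### B.2 The counter

Let $m\ge2$ players have actions in $\mathbb Z_k$. Starting from the zero profile, let players $1,\dots,m$ add one to their actions in cyclic order. This is the normal operation of the token ring of Dijkstra (1974). Write $\sigma(\tau)$ for the profile after $\tau$ steps, and $i(\tau)$ for the player whose turn is next. Both are periodic with period $mk$.

If $\tau$ and $\tau'$ have cyclic distance $\ell$ modulo $mk$, then
$$d(\sigma(\tau),\sigma(\tau'))=\min\{\ell,m\}.\tag{2}$$
Indeed, if $\ell\le m$, then $\ell$ distinct players advance once. If $m<\ell\le mk/2$, every player advances between $1$ and $\lceil k/2\rceil\le k-1$ times.

For each $\tau$ modulo $mk$, *counter instruction* $\tau$ tells player $i=i(\tau)$ to move from $\sigma(\tau)_i$ to $\sigma(\tau)_i+1$ at the single view $\sigma(\tau)_{-i}$. A player has exactly one instruction for each of its actions. The views of two of its instructions differ in all $m-1$ coordinates.

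*Proof of Theorem 4.3.* (1) Apply Lemma B.1 to the counter instructions with $m=n$ and $r=n-1$. No $\sigma(t)$ is a rest point. It suffices to show that every legal sequence of enabled moves from $\sigma(0)$, one per round, satisfies $s^t=\sigma(t)$. We may assume coordinatewise reads.

Suppose this holds up to round $t$. Put $j=i(t)$ and $a=\sigma(t)_j$. The only move available to $j$ leads to $\sigma(t+1)$. Any other player must use the instruction of its own next turn $\tau$, where $t<\tau<t+n$. That instruction requires reading $j$ at $a+1$.

Player $j$ moved only in rounds among $t-n,t-2n,\dots$. Since $q<n(k-1)$, it moved at most $k-2$ times in the previous $q$ rounds. Its readable values lie in $\{a,a-1,\dots,a-(k-2)\}$, which excludes $a+1$ modulo $k$. So no other player can move.

(2) Since $L\rho(n,k)>\max\{\delta-\beta,0\}$, some $k$-action game of influence at most $L$ has least regret greater than $\max\{\delta-\beta,0\}$. For each player and view, lower the score of one fixed best reply by $\beta/2$, and raise all other scores by $\beta/2$. At every profile, some player gains more than $\max\{\delta-\beta,0\}$ by moving to its fixed best reply. The report is that gain plus $\beta$, which exceeds $\delta$. □

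*Proof of Proposition 8.1.* Use the costs of Lemma B.1 for the two-action counter, with $m=n$, $r=n-1$ and $\gamma=\min\{L(n-1),\delta\}$. Start at $\sigma(0)$. All gains are at most $\gamma\le\delta$, while $\gamma+\beta>\delta$.

Report exactly, except that $\beta$ is added to the prescribed move of the player whose turn it is. Only that move can be accepted, and it is accepted at the fresh view. A diffuse scheduler offers it infinitely often almost surely. □

### B.3 A counter that erases its snapshots

*Proof of Theorem 6.2.* Let $m$ be the least multiple of $2r$ that is at least $n/2$. Then $n/2\le m<5n/8$. There are $m$ *slow* players and $f=n-m>3n/8$ *fast* players, all with actions in $\mathbb Z_k$.

Call $\tau$ a *checkpoint* if $r$ divides it, and give it the label $(\tau/r)\bmod2$. Since $2r$ divides $mk$, checkpoints and labels are well defined modulo $mk$. There are two kinds of instruction.

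- Slow players follow the counter instructions on the slow coordinates. If $\tau$ is a checkpoint, instruction $\tau$ also requires every fast player to play its label. Otherwise the fast coordinates are unrestricted.
- For each $b\in\{0,1\}$, a fast player moves from any other action to $b$ whenever the slow profile is $\sigma(\tau)$ for a checkpoint $\tau$ labeled $b$.

Two instructions of a slow player are at distance at least $m-1\ge r$. The two instructions of a fast player are at distance at least $r$ by (2). Lemma B.1 therefore applies.

No profile with slow part $\sigma(\tau)$ is a rest point. Either the next slow move is enabled, or $\tau$ is a checkpoint and some fast player can move to its label. Start from the zero profile, and consider any legal sequence of enabled moves. The *count* of a snapshot is the number of slow moves made before it. It suffices to prove the following claim.

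> Each slow move is made in turn, using a snapshot whose count equals the current count.

Suppose the claim holds before round $t$, when the count is $\tau$, and let slow player $i$ move in round $t$. It must use the instruction of its next turn $\tau^*$, where $\tau\le\tau^*\le\tau+m-1$. Let it read the snapshot $s^u$ of count $\tau'\le\tau$, where we may take $u\ge0$.

The profiles $\sigma(\tau')$ and $\sigma(\tau^*)$ agree outside $i$. By (2), their indices are within cyclic distance one. Also $\sigma(\tau^*-1)$ differs from $\sigma(\tau^*)$ at a player other than $i$. Hence $\tau'\equiv\tau^*$ or $\tau^*+1\pmod{mk}$. Either $\tau'=\tau^*=\tau$, as claimed, or
$$\tau'\le\tau^*+1-mk\le\tau-m(k-1).$$

In the second case, at least $m(k-1)/r-1$ consecutive checkpoints lie strictly between $\tau'$ and $\tau$. By induction, each was passed using a snapshot of that same count, in which all fast players held its label. These snapshots occur in order between rounds $u$ and $t$. Labels alternate, so consecutive ones are separated by at least $f$ moves. Since $m(k-1)/r\ge8$,
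$$t-u\ge f\Big(\frac{m(k-1)}r-2\Big)\ge\frac{3fm(k-1)}{4r}>\frac{9(k-1)n^2}{64r}>q.$$
The snapshot is then illegal, which proves the claim. □

## C EFFICIENT SCHEDULERS

We use the bounded differences inequality (McDiarmid, 1989). If changing one of at most $n$ independent inputs changes $g$ by at most $c$, then
$$\Pr(|g-\mathbb Eg|>\theta)\le2\exp\big(-2\theta^2/(nc^2)\big).$$

*Proof of Proposition 7.1.* When a player moves at a fresh view, the scheduler stores that snapshot. A player is *free* once a snapshot is stored for each of its two moves. Reports are deterministic, so a free player can be set to either action in at most one round. For now, ignore the age limit.

An *epoch* begins with $U$ equal to the set of free players, and repeats the following iteration.

1. Set the members of $U$ to independent fair coins.
2. Offer the players fresh comparisons in order until one moves. If none moves, stop at this rest point.
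3. If the mover is in $U$, remove it from $U$ and continue. Otherwise end the epoch.

An epoch has at most $n+1$ iterations, each of at most $2n$ rounds. Call it *bad* if its last mover was removed from $U$ earlier in that epoch. Any other epoch ends at a rest point or with a move by a player who was not yet free. The latter happens at most $2n$ times in total.

Put $g_i(x)=\Delta_i(0,1;x)$ and $\theta=2L\sqrt{n\ln(3n)}$. In each iteration, consider the mean of $g_i$ over the new coins, given the past. Apply the inequality with $c=2L$ and take a union bound over players and iterations. Except with probability $2n(n+1)/(3n)^2\le1/2$, every sampled $g_i$ in the epoch is within $\theta$ of its mean.

Between consecutive iterations, one fair coin is replaced by a constant. This changes the mean of $g_i$ by at most $L$, and by nothing if the coin belongs to $i$. So, on the event above, the sampled values of $g_i$ lie in an interval of length at most $2\theta+L(n-1)\le2(\delta-\beta)$.

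In a bad epoch some player moves in both directions at fresh views. By (1), its $g_i$ takes one value above $\delta-\beta$ and one below $-(\delta-\beta)$, which that event excludes. Each epoch is therefore bad with conditional probability at most $1/2$.

The expected number of epochs is at most $2(2n+1)$. The expected number of rounds is at most $4n(n+1)(2n+1)\le15n^3$. To respect the age limit, discard the stored snapshots and restart every $30n^3$ rounds. By Markov's inequality each attempt succeeds with probability at least $1/2$, giving at most $60n^3$ expected rounds. □

*Proof of Proposition 7.2.* Follow the proof of Theorem 5.1 with $\delta/2$ in place of $h$. Gains are sums over opponents, so the largest gain of a move over $B_{-i}$ can be found one coordinate at a time. This computes the initial moves, the sets $R_i$ and their enabling views.

It remains to find a $\delta/2$-equilibrium of the restricted game with tolls. That game is pairwise zero-sum after adding a one-action player who collects the tolls. A mixed Nash equilibrium of a pairwise zero-sum game can be computed by linear programming (Daskalakis & Papadimitriou, 2009).

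Sample a profile from that equilibrium. Each of the at most $nk$ costs $c_i(a,\cdot)$ differs from its mean by more than $\delta/4$ with probability at most $2\exp(-\delta^2/(8nL^2))\le1/(2nk)$. With probability at least $1/2$ none does, and the sample is then a $\delta/2$-equilibrium. Check this and resample if necessary.

For the lower bound, take actions $\pm1$ and
$$c_i(s)=\frac\gamma2\,s_i\Big(\sum_{j>i}s_j-\sum_{j<i}s_j\Big).$$
This game is pairwise zero-sum and has influence $\gamma$. Player $i$ gains $\gamma(n-1)$ by switching when all earlier players disagree with it and all later players agree. Otherwise it gains at most $\gamma(n-3)$.

Choose $\gamma$ slightly above $\delta/(n-1)$, so that $\gamma\le L$ and $\gamma(n-3)\le\delta$. The enabled moves are then exactly the two-action counter instructions, and the proof of Theorem 4.3(1) applies. □
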